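# The Approximation Threshold of Correlation Clustering with Global Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min-disagreement correlation clustering*, every edge of a graph carries a price for separating its endpoints and a price for keeping them together, and the goal is a cheapest partition. Under the Unique Games Conjecture (UGC), general graphs admit no constant-factor approximation. Mandaglio, Tagarelli and Gullo proposed to recover guarantees from *global weight bounds*, and gave one sufficient condition. We determine what any bound on the distribution of the edge weights can guarantee when the density of the graph is unrestricted. The best ratio depends on the distribution through two numbers only. We characterize it exactly, attain it in near-linear time, and prove matching hardness under the UGC. We then evaluate it asymptotically, with its leading constant, in all but one boundary regime. The evaluation rests on a sharp inequality between the perimeter and the collision probability of a Gaussian partition. As a consequence, if the best clustering of a signed graph violates an $\varepsilon$ fraction of the edges, the smallest efficiently attainable fraction is $(1+o(1))\sqrt{(2/\pi)\,\varepsilon\ln(1/\varepsilon)}$.

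## 1 Introduction

Correlation clustering [3] groups objects from pairwise evidence, without prescribing the number of groups. Its input is a graph with weights $w_e^+,w_e^-\ge0$ on every edge. A clustering pays $w_e^+$ if it separates the endpoints of $e$, and $w_e^-$ otherwise. On $n$ vertices, the minimum cost can be approximated within $O(\log n)$ [4, 7], and under the UGC not within any constant [6].

**Local and global weight bounds.** Constant factors are known when *every* vertex pair is constrained, for example by $w^+_{uv}+w^-_{uv}=1$ [1]. Mandaglio, Tagarelli and Gullo [21] proposed constraining aggregates instead. Let $avg^+$ and $avg^-$ be the average weights over all vertex pairs, and let $\Delta_{max}$ be the largest gap $|w_e^+-w_e^-|$. They showed that guarantees for the constraint above carry over whenever $avg^++avg^-\ge\Delta_{max}$.

That condition is informative mainly on dense graphs. If a fraction $\varrho$ of the pairs are edges, it makes every clustering a $\frac{1+\varrho}{1-\varrho}$-approximation (Section 3). For general graphs it leaves open which statistics of the weights matter, and what ratio they yield.

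**This work: the threshold of every weight distribution.** Split the weights into an unavoidable part and two gaps, writing $x_+=\max\{x,0\}$:
$$F=\sum_e\min\{w_e^+,w_e^-\},\qquad A=\sum_e(w_e^+-w_e^-)_+,\qquad B=\sum_e(w_e^--w_e^+)_+ .$$
Put $a=A/F$ and $b=B/F$. We define a function $\alpha(a,b)$ and show that every ratio above it is attainable in near-linear time. Every ratio below it is Unique-Games-hard, *even if the whole empirical distribution of the edge weights is prescribed*.

We also evaluate $\alpha$. Let $M_k$ be the expected maximum of $k$ independent standard Gaussians. If $a\to\infty$ and $\ln(1+b)=o(a)$, then $\alpha(a,b)$ is asymptotic to
$$\beta(a,b)=\sup_{x>0}\ \frac{1+\min_{k\ge1}\big(M_k\sqrt{2ax/\pi}+b/k\big)}{1+x}.\tag{1}$$
Together with an estimate for very large $b$, this gives the following phases.

| Regime, as $a\to\infty$ | Threshold, up to $1+o(1)$ | Attained by |
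|---|---|---|
| $b=o(\sqrt a)$ | $1+b$ | one cluster |
| $b=c\sqrt a$ | $\sqrt a\,\sup_x\min_k\frac{M_k\sqrt{2x/\pi}+c/k}{1+x}$ | Frieze–Jerrum rounding |
| $b/\sqrt a\to\infty$, $\ln b=o(a)$ | $\sqrt{a\ln(b/\sqrt a)/\pi}$ | Frieze–Jerrum rounding |
| $(\ln b)/a\to\infty$ | $a$ | singletons |

When $\ln b=\Theta(a)$, the threshold is still $\alpha(a,b)$, but we evaluate it only as $\Theta(a)$.

**Benefits of the result.** It shows which statistics to inspect: $avg^+$, $avg^-$ and the *average* gap $\Delta_{avg}$ determine $a$ and $b$. Without information on the graph, maxima, variances and quantiles add nothing. It also prices the natural average-gap version of the condition of [21]: as $s\to0$, the bound $avg^++avg^-\ge(1+s)\Delta_{avg}$ yields ratio $(1+o(1))\sqrt{\ln(1/s)/(\pi s)}$ and no better.

**Summary of contributions and outline.** We define the threshold (Section 3), prove hardness (Sections 4.1 and 4.4), evaluate the threshold (Sections 4.2–4.4), and give the algorithm (Section 4.5). We then apply these results to specific global bounds and to nearly consistent signed graphs (Section 5).

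## 2 Related Work

**Correlation clustering.** Local weight bounds are studied in [1, 14, 27], and [10] is a recent advance on complete graphs. Frieze–Jerrum rounding [8] assigns each vector to the best of $k$ Gaussian directions. It has been analyzed for the maximization objective in [9, 30].

The closest earlier result on general graphs is by Tamaki and Yoshida [31]. Their study of temporal constraint languages covers equalities and disequalities, and determines the loss on nearly consistent instances as $\sqrt\varepsilon$ up to a logarithmic factor. We find that factor and the leading constant. Its order parallels the $\sqrt{\varepsilon\log k}$ bound for unique games [5].

**Thresholds for constraint satisfaction.** Raghavendra [28] shows that a semidefinite program is optimal under the UGC for constraint problems over a fixed domain, without evaluating its ratio. Our pairing of Gaussian rounding with a dictatorship test follows O'Donnell and Wu [25]. The test is that of Khot et al. [16], analyzed by invariance [13]. The solver uses the method of [2, 29].

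**Gaussian partitions.** Milman and Neeman [22] found the partitions of least Gaussian perimeter with given cell measures. We need noise sensitivity rather than perimeter, and for unequal measures their partitions are in general not optimal at positive noise [12]. Neeman [23], building on [19], converts the noise sensitivity of one set into perimeter. Section 4.2 adapts his thresholding to many cells. Section 4.3 then optimizes over the number and measures of the cells, following the pattern of an entropy inequality of Harremoës and Topsøe [11].

## 3 Problem Definition

*Problem 1 (Min-CC).* Given a simple graph $(V,E)$ with $n$ vertices, $m$ edges and weights $w_e^\pm\ge0$, find a partition of $V$ minimizing
$$F+\sum_{e\text{ separated}}a_e+\sum_{e\text{ not separated}}b_e,$$
where $a_e=(w_e^+-w_e^-)_+$ and $b_e=(w_e^--w_e^+)_+$.

This is the usual objective, and we call its minimum $\mathrm{OPT}$. Every clustering costs between $F$ and $F+A+B$. The condition of [21] implies $2F+A+B\ge(A+B)/\varrho$, which gives the ratio $\frac{1+\varrho}{1-\varrho}$ stated above.

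**Definition 1 (Profile).** A *profile* $\mu$ is a finitely supported distribution, with rational probabilities, on pairs of nonnegative rationals. An instance *has profile* $\mu$ if the weight pair of a uniformly random edge has law $\mu$. The resulting values of $F/m$, $A/m$, $B/m$ are denoted $F_\mu,A_\mu,B_\mu$.

Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $X_\theta=X\cos\theta+Y\sin\theta$. Let $\Delta_q$ be the set of probability vectors on $[q]$.

**Definition 2 (Soft partition).** A *soft partition* is a measurable $f:\mathbb R^d\to\Delta_q$, for any finite $d$ and $q$. For $\rho=\cos\theta$, set
$$p(f)=\mathbb Ef(X),\qquad S_\rho(f)=\mathbb E\langle f(X),f(X_\theta)\rangle,\qquad N_\theta(f)=1-S_\rho(f).$$
A *partition* takes values in the vertices of $\Delta_q$, which we identify with labels. The *$k$-simplex partition* of $\mathbb R^k$ labels a point by its largest coordinate.

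**Definition 3 (Threshold).** With the infimum taken over all soft partitions,
$$\Gamma_\theta(a,b)=\inf_f\big\{aN_\theta(f)+b|p(f)|^2\big\},\qquad \alpha(a,b)=\sup_{0\le\theta\le\pi/2}\frac{1+\Gamma_\theta(a,b)}{1+a(1-\cos\theta)} .$$
Restricting the infimum to simplex partitions defines $\alpha^{\rm FJ}(a,b)\ge\alpha(a,b)$.

Constant functions $f$ show that $\Gamma_\theta(a,b)\le\min\{a,b\}$.

Let $\varphi$ and $\Phi$ be the normal density and distribution function, $I=\varphi\circ\Phi^{-1}$, and $c_0=\sqrt{2/\pi}$. We use five standard facts [18, 20, 24].

- **(G1)** $S_\rho(f)=\sum_{j\ge0}W_j\rho^j$, where $W_j\ge0$, $W_0=|p(f)|^2$ and $\sum_jW_j\le1$.
- **(G2)** $N_{L\theta}(f)\le LN_\theta(f)$ for integers $L\ge1$. This is a union bound over labels drawn at $X_0,X_\theta,\dots,X_{L\theta}$.
- **(G3)** For Lipschitz $u:\mathbb R^d\to\mathbb R$, $\ \mathbb E|u(X)-u(X_\theta)|\le c_0\theta\,\mathbb E|\nabla u(X)|$.
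- **(G4)** If $u:\mathbb R^d\to[0,1]$ has mean $r\in(0,1)$, then $|\mathbb E[u(X)X]|\le I(r)$. Equality holds only if $u$ is almost everywhere the indicator of a half-space.
- **(G5)** For real-valued $u$ and $\rho\in[0,1]$, $\ S_\rho(u)\le\|u\|_{1+\rho}^2$.

A *unique game* is a bipartite graph, regular on its left side, with a permutation $\pi_{uv}$ of $[K]$ on each edge. A labeling $\lambda$ satisfies the edge if $\pi_{uv}(\lambda(v))=\lambda(u)$, where $u$ is the left endpoint. The UGC [15, 17] states that for every $\varepsilon>0$ there is $K$ for which it is NP-hard to tell whether at least a $1-\varepsilon$ or at most an $\varepsilon$ fraction of the edges can be satisfied. *UG-hard* means NP-hard under this statement. A proof of the UGC was announced in [26]; we do not use it.

## 4 Theoretical Results and Algorithms

We first prove three partial results (Sections 4.1–4.3), then combine them (Section 4.4), and finally give the algorithm (Section 4.5).

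### 4.1 A gap reduction for every profile

For $f:[q]^K\to\Delta_q$, let $S_\rho(f)=\mathbb E\langle f(x),f(y)\rangle$. Here $x$ is uniform, and each $y_j$ independently copies $x_j$ with probability $\rho$ and is otherwise uniform. Let $\mathrm{Inf}_j(f)$ be the influence of coordinate $j$ on the part of $f$ of degree at most $D$, summed over the $q$ components. It is convex in $f$, is at most $1$, and satisfies $\sum_j\mathrm{Inf}_j(f)\le D$.

We use the invariance principle in the following form [13, Section 3]. Let $Q:[q]^K\to\mathbb R^q$ have degree at most $D$, $\mathbb E|Q|^2\le1$, and all influences at most $\tau$. Obtain $Q^G$ by substituting independent standard Gaussians for the nonconstant orthonormal basis functions of each coordinate. Then $|\mathbb E\Psi(Q)-\mathbb E\Psi(Q^G)|\to0$ as $\tau\to0$, for fixed $q,D$ and Lipschitz $\Psi$, uniformly in $K$ and $Q$.

**Lemma 1.** *For all $q$, $\rho\in(0,1)$ and $\delta>0$ there are $D$ and $\tau\in(0,1]$ with the following property. If $f:[q]^K\to\Delta_q$ has $\max_j\mathrm{Inf}_j(f)\le\tau$, then some soft partition $g$ satisfies $|p(g)-\mathbb Ef|\le\delta$ and $|S_\rho(g)-S_\rho(f)|\le\delta$.*

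*Proof.* Average $f$ over resampling each coordinate with probability $\eta$, and truncate to degree $D$, obtaining $Q$. For small $\eta$ and then large $D$, the function $Q$ has the mean of $f$, has stability arbitrarily close to that of $f$, and is arbitrarily close in $L^2$ to a $\Delta_q$-valued function. The mean and stability of $Q^G$ equal those of $Q$.

Let $g$ be the nearest-point projection of $Q^G$ onto $\Delta_q$. Invariance with $\Psi=\mathrm{dist}(\cdot,\Delta_q)$ makes $\|g-Q^G\|_1$ arbitrarily small. Since $\|g-Q^G\|_2\le2$, the $L^{1+\rho}$ norm is small too. As $\sqrt{S_\rho}$ is a seminorm, (G5) finishes the proof. □

**Lemma 2.** *Fix a profile $\mu$, a rational $\rho=\cos\theta\in(0,1)$ and $\delta>0$. On instances with profile $\mu$, it is UG-hard to distinguish*
$$\mathrm{OPT}/m\le F_\mu+A_\mu(1-\rho)+\delta\qquad\text{from}\qquad \mathrm{OPT}/m\ge F_\mu+\Gamma_\theta(A_\mu,B_\mu)-\delta .$$

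*Proof.* It suffices to obtain errors $O(\delta)$, with constants depending on $\mu$. Take $q\ge\max\{2,1/\delta\}$, take $D,\tau$ from Lemma 1, and start from a unique game with $\varepsilon=\delta\tau^2/D$.

*Step 1: two distributions.* The *points* are the triples $(v,c,x)$ with $v$ a right vertex, $c\in[q]$ and $x\in[q]^K$. Choose a uniform left vertex $u$, independent uniform edges $uv$ and $uv'$, uniform distinct $c,c'$, and a uniform $x$. Output the two distinct points
$$(v,c,x\circ\pi_{uv}),\qquad(v',c',y\circ\pi_{uv'}).$$
Under $P^+$, the string $y$ is a $\rho$-correlated copy of $x$. Under $P^-$, it is independent and uniform. For a clustering of the points, put
$$\mathrm{val}=A_\mu P^+(\text{separated})+B_\mu P^-(\text{together}).$$
If $\lambda$ satisfies a $1-\varepsilon$ fraction of the game, clustering $(v,c,x)$ by $x_{\lambda(v)}$ gives $\mathrm{val}\le A_\mu(1-\rho)+O(\delta)$.

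Suppose instead that the game has value at most $\varepsilon$, and take any clustering. Merging its clusters randomly into $q$ classes raises val by at most $B_\mu/q$ in expectation, so assume it has at most $q$ clusters. Let $f_v(x)\in\Delta_q$ be the law of the cluster of $(v,c,x)$ for uniform $c$, and let $f_u(x)=\mathbb E_vf_v(x\circ\pi_{uv})$. Making $c,c'$ independent changes val by $O(1/q)$. Hence
$$\mathrm{val}\ge\mathbb E_u\big[A_\mu(1-S_\rho(f_u))+B_\mu|\mathbb Ef_u|^2\big]-O(\delta).$$

If $\mathrm{Inf}_j(f_u)>\tau$ for some $j$, label $u$ by $j$. By convexity, at least a $\tau/2$ fraction of the edges $uv$ then have $\mathrm{Inf}_{\pi_{uv}^{-1}(j)}(f_v)\ge\tau/2$. Each $f_v$ has at most $2D/\tau$ coordinates this influential, and we label $v$ by a random one. Each labeled $u$ has at least a $\tau^2/(4D)$ fraction of its edges satisfied in expectation. So at most a $4\delta$ fraction of the left vertices are labeled. Lemma 1 applies to all others, and gives $\mathrm{val}\ge\Gamma_\theta(A_\mu,B_\mu)-O(\delta)$.

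*Step 2: realizing the profile.* Let $\mu_j$ be the probability of the $j$-th weight pair $(w_j^+,w_j^-)$. Put $P_j=P^+$ if $w_j^+\ge w_j^-$, and $P_j=P^-$ otherwise. The numbers $\mu_jP_j(s,s')$, over all $j$ and all unordered pairs of points, have a common denominator $L$ of polynomial magnitude. Choose a prime $t\ge\max\{L,\delta^{-2}\}$ of polynomial magnitude, and replace each point by a copy of $\mathbb F_t^2$, its *cloud*.

Between two clouds there are $t$ edge-disjoint $t$-regular graphs, one for each $i\in\mathbb F_t$, which join $(x_1,x_2)$ to $(y_1,y_2)$ when $x_2+y_2=x_1y_1+i$. Two vertices of one cloud have one common neighbor if their first coordinates differ, and none otherwise. Therefore the second singular value is $\sqrt t$. So the number of edges between sets $S$ and $T$ is within $\sqrt{t|S||T|}$ of $|S||T|/t$.

Between the clouds of $s$ and $s'$, give the $j$-th weight pair to $L\mu_jP_j(s,s')$ of these graphs, using no graph twice. This is possible because $L\le t$. The result is a simple graph with profile exactly $\mu$.

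A clustering of the points lifts to one of cost $m(F_\mu+\mathrm{val})$. Conversely, take any clustering of the new graph, and draw an independent uniform representative from each cloud. Sum the edge estimate over the clusters and apply Cauchy–Schwarz. In each regular graph, the fraction of edges inside clusters is then within $t^{-1/2}$ of the probability that the two representatives are together. The cost is thus at least $m(F_\mu+\mathbb E\,\mathrm{val}-O(\delta))$. □

### 4.2 From noise sensitivity to perimeter

The *perimeter* $\mathrm{Per}(h)$ of a partition is half the sum of the Gaussian perimeters of its cells. We will smooth a soft partition and threshold it. Thresholding loses nothing where only two labels compete, and the next lemma lets us show that other places are rare.

**Lemma 3.** *For every $\kappa>0$ there is $\omega>0$ such that, in every dimension, the following holds. If $u_1,u_2,u_3\ge0$ have sum at most $1$ and means $r_i\ge\kappa$, then $|\mathbb E[u_i(X)X]|\le(1-\omega)I(r_i)$ for some $i$.*

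*Proof.* Conditioning on the projection of $X$ onto the span of the three first moments preserves all these quantities. So we may work in $\mathbb R^3$. If the claim failed, a weak-$*$ limit would give three functions with sum at most $1$, each attaining equality in (G4). They would indicate three almost disjoint half-spaces. Any two such half-spaces have opposite normals, which is impossible for three. □

**Lemma 4.** *For every $\delta\in(0,1)$ there is $\nu>0$, independent of $d$ and $q$, with the following property. If $0<\theta_0\le\nu$ and $N_{\theta_0}(f)\le\nu$, then some partition $h$ satisfies*
$$\tfrac12\|p(h)-p(f)\|_1\le\delta,\qquad c_0\theta_0\,\mathrm{Per}(h)\le(1+\delta)N_{\theta_0}(f).$$

*Proof.* Assume $q\ge2$ and write $N_\theta=N_\theta(f)$. Choose $0<\gamma\le1/10$ with $(1-\pi\gamma)^{-1}+5\gamma\le1+\delta$. Put $\kappa=\gamma^4/50$ and take $\omega$ from Lemma 3. Let $L\ge10$ be a sufficiently large integer, and put $\nu=\gamma\delta/(3L^L)$.

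*Step 1: choosing a scale.* By (G2), the numbers $R_j=N_{L^j\theta_0}/(L^j\theta_0)$ are nonincreasing. So $R_j-R_{j+1}\le R_0/L$ for some $j<L$. For $\theta=L^j\theta_0<\pi/2$ we get
$$N_\theta\le\theta R_0\le\gamma\delta/3,\qquad N_\theta-N_{L\theta}/L\le\theta R_0/L.\tag{2}$$

Let $g(x)=\mathbb Ef(x\cos\theta+Y\sin\theta)$, a smooth function. Gaussian integration by parts gives
$$\nabla g_i(x)=\cot\theta\;\mathbb E[f_i(x\cos\theta+Y\sin\theta)\,Y].$$
By (G4), we can write $|\nabla g_i|=\cot\theta\; I(g_i)\,s_i$ with $s_i(x)\in[0,1]$.

Draw a label $\ell$ from $f(X)$, let $e_\ell$ be its indicator vector, and put $J(r)=\min\{r,1-r\}$. Then
$$\mathbb E[1-g_\ell(X)]=N_\theta,\qquad \mathbb E\sum_iJ(g_i(X))\le\mathbb E\|g(X)-e_\ell\|_1=2N_\theta.\tag{3}$$

*Step 2: the gradient bound is nearly tight.* The substitution $r=\Phi(z)$ gives $\int_0^1J/I=c_0$, and concavity of $I$ gives $J/I\le1/c_0$. For $0<\eta\le1/10$, it follows that
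$$c_\eta:=\int_\eta^{1-\eta}J/I\ \ge\ (1-\pi\eta)c_0.$$
The probability density $\psi_\eta=\mathbf 1_{[\eta,1-\eta]}J/(c_\eta I)$ is therefore at most $3$. Define
$$T_\eta=\mathbb E\sum_iJ(g_i)\,s_i\,\mathbf 1[\eta\le g_i\le1-\eta],\qquad D_\eta=\mathbb E\sum_iJ(g_i)-T_\eta .$$
Every label contributes nonnegatively to the integrand of $D_\eta$.

Put $u_i=\int_0^{g_i}\psi_\eta$. By (3), $\mathbb E\|u(X)-e_\ell\|_1\le6N_\theta$. The triangle inequality, (G3) and $\theta\cot\theta\le1$ give
$$2N_{L\theta}-12N_\theta\ \le\ \mathbb E\|u(X)-u(X_{L\theta})\|_1\ \le\ c_0L\theta\cot\theta\,\frac{T_\eta}{c_\eta}\ \le\ \frac{LT_\eta}{1-\pi\eta}.$$
With (G2), this yields $T_\eta\ge2N_{L\theta}/L-(2\pi\eta+12/L)N_\theta$. By (2) and (3),
$$D_\eta\le(14/L+7\eta)\,\theta R_0.\tag{4}$$

*Step 3: two labels dominate.* Call $x$ *good* if $g_i(x)+g_j(x)>1-\gamma/3$ for some $i<j$, and *bad* otherwise. At a bad point there are two cases.

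- The third largest coordinate is below $\kappa$. Then the coordinates below $\kappa$ sum to at least $\gamma/3$, so the integrand of $D_\kappa$ is at least $\gamma/3$.
- Three coordinates are at least $\kappa$. Apply Lemma 3 to the functions $y\mapsto f_i(x\cos\theta+y\sin\theta)$. One of the three has $s_i\le1-\omega$, so the integrand of $D_{1/L}$ is at least $\kappa\omega$.

Hence, by (4), for $L$ large in terms of $\gamma$,
$$\Pr[X\text{ is bad}]\le\frac{3D_\kappa}\gamma+\frac{D_{1/L}}{\kappa\omega}\le\Big(\frac{21\kappa}\gamma+\frac{42}{L\gamma}+\frac{21}{L\kappa\omega}\Big)\theta R_0\le\gamma^3\theta R_0.\tag{5}$$

*Step 4: thresholding.* Draw $\tau$ with density $\psi_\gamma$, and $\sigma$ uniformly from $[\gamma/3,2\gamma/3]$. Let $h(x)$ be the smallest $i$ with $g_i(x)>\tau$. If there is none, take the largest $i$ with $g_i(x)>\sigma$. If there is none again, take label $1$.

Let $x$ be good, with lexicographically first witness $i<j$. Near $x$, all other coordinates are below $\sigma$, and $g_i\le\tau$ forces $g_j>2\gamma/3\ge\sigma$. So near $x$ we have $h=i$ if $g_i>\tau$, and $h=j$ otherwise. Thus $h$ can be discontinuous at $x$ only if $g_i(x)=\tau$ for this one index $i=i(x)$. At a bad point, a discontinuity requires some coordinate to equal $\tau$ or $\sigma$.

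The perimeter of $h$ is at most the Gaussian surface measure of its discontinuity set, because a point lies in the reduced boundary of at most two cells. By the coarea formula, a random level of $g_i$ with density $\psi$ has expected surface measure $\mathbb E[\mathbf 1_U\,\psi(g_i)|\nabla g_i|]$ inside a Borel set $U$.

At good points this integrand is at most $\cot\theta\,J(g_{i(x)})/c_\gamma$, and $J(g_i)\le1-g_\ell$ for all $i$ and $\ell$. At bad points at most $3/\gamma$ labels contribute, each at most $\frac3{2\gamma}\cot\theta$. Using (2), (3) and (5),
$$\mathbb E\,\mathrm{Per}(h)\le\cot\theta\Big(\frac{N_\theta}{c_\gamma}+\frac5{\gamma^2}\Pr[X\text{ is bad}]\Big)\le R_0\Big(\frac1{c_\gamma}+5\gamma\Big)\le\frac{(1+\delta)R_0}{c_0}.$$
Fix $\tau$ and $\sigma$ achieving this bound. Finally, $g_\ell(X)>1-\gamma/3$ implies $h(X)=\ell$. So $\Pr[h(X)\ne\ell]\le3N_\theta/\gamma\le\delta$. □

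### 4.3 Equal cells are optimal

Min-CC constrains neither the number nor the sizes of the clusters. We therefore have to minimize perimeter plus collision probability over all measure vectors $p$. Our plan is to bound the perimeter by a sum of one-variable terms that is exact for equal cells, and then to show that equal cells minimize the resulting bound.

Let $T$ be a standard exponential variable, and let $\zeta(s)=\Phi^{-1}(e^{-s})$. Define
$$\chi(r)=r\,\mathbb E\zeta(rT)\quad(0<r\le1),\qquad\chi(0)=0,\qquad H(p)=\sum_i\chi(p_i).$$
The variable $\zeta(T/k)$ has distribution function $\Phi^k$, so $\chi(1/k)=M_k/k$. Since $\zeta$ decreases, $M_1=0$ and $M_k\le\sqrt{2\ln k}$, the function $\chi$ is nonnegative and continuous on $[0,1]$.

The multi-bubble theorem [22] states the following. For $2\le q\le d+1$, among partitions of $\mathbb R^d$ into $q$ cells of prescribed positive measures, the least perimeter is attained by the Voronoi cells of $q$ equidistant points.

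**Lemma 5.** *Every partition $h$ satisfies $\sqrt2\,\mathrm{Per}(h)\ge H(p(h))$. The $k$-simplex partition has perimeter $M_k/\sqrt2$, and satisfies $N_\theta\le\theta M_k/\sqrt\pi$.*

*Proof.* Write $p=p(h)$ and discard null cells. The case of one cell is trivial. Add dummy coordinates so that $d\ge q$. By the multi-bubble theorem, we may assume $h(x)=\arg\max_{i\le q}(x_i+y_i)$ for some $y\in\mathbb R^q$.

The interface between cells $i$ and $j$ has unit normal $(e_i-e_j)/\sqrt2$. By the divergence theorem, $\mathbb E[X_i\mathbf 1_{h(X)=i}]$ is the perimeter of cell $i$ divided by $\sqrt2$, where $X_i$ now denotes a coordinate. Summing over $i$ gives $\mathbb EX_{h(X)}=\sqrt2\,\mathrm{Per}(h)$.

Let $\ell$ be any random label with law $p$, coupled with $X$. Taking expectations in $X_\ell+y_\ell\le X_{h(X)}+y_{h(X)}$ gives $\mathbb EX_\ell\le\sqrt2\,\mathrm{Per}(h)$. We choose $\ell$ by exponential clocks. The variables $T_i=-\ln\Phi(X_i)$ are independent standard exponentials, and we let $\ell$ minimize $T_i/p_i$. Then $\ell$ has law $p$, and the minimum is a standard exponential $T$ independent of $\ell$. Thus $X_\ell=\zeta(p_\ell T)$, whose mean is $H(p)$.

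Taking $y=0$ gives the perimeter of the simplex partition. Applying (G3) to Lipschitz approximations of its polyhedral cells gives $N_\theta\le c_0\theta M_k/\sqrt2$. □

For $u,b\ge0$, put
$$\Xi(u,b)=\inf_{k\ge1}\big\{uM_k/\sqrt\pi+b/k\big\}.$$

**Lemma 6.** *The function $H$ is concave, and $uH(p)/\sqrt\pi+b|p|^2\ge\Xi(u,b)$ for every probability vector $p$.*

*Proof.* We have $-\zeta'=\mathcal R\circ\zeta$, where
$$\mathcal R(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zv-v^2/2}\,dv .$$
This function and all its derivatives are nonnegative. If $Q$ has the same property, so does $\mathcal RQ'$, and $-(Q\circ\zeta)'=(\mathcal RQ')\circ\zeta$. By induction, $-\zeta'$ is completely monotone.

Bernstein's theorem now gives $-\zeta'(s)=\int e^{-\lambda s}\,d\sigma(\lambda)$ for a positive measure $\sigma$ on $[0,\infty)$. This measure is not concentrated at $0$, since $\zeta'$ is not constant. Integrate from $rT$ to $T$, take expectations, and use $\mathbb E\zeta(T)=0$. This gives
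$$\chi(r)=\int\frac{r(1-r)}{(1+\lambda r)(1+\lambda)}\,d\sigma(\lambda),\qquad \chi''(r)=-2\int\frac{d\sigma(\lambda)}{(1+\lambda r)^3}.$$
Differentiation under the integral is justified because $\chi(1/2)<\infty$ implies $\int(1+\lambda)^{-2}d\sigma<\infty$. So $\chi$ is concave, and $\chi'''$ is positive and strictly decreasing.

The inequality is trivial for $u=0$. For $u>0$, put $G(r)=u\chi(r)/\sqrt\pi+br^2$, and let $p$ minimize $\sum_iG(p_i)$ over $\Delta_q$. It suffices to show that the positive coordinates of $p$ are equal.

They share a common value of $G'$. As $G'$ is strictly convex, they take at most two values. Suppose that two values $x<y$ occur. Then $G''(x)<0$. So $x$ occurs only once, since moving two copies of it apart would lower the sum. Let $y$ occur $k$ times, and consider
$$Q(s)=G(s)+kG\Big(\frac{1-s}k\Big),\qquad 0<s\le\frac1{k+1}.$$
The point $x$ is an interior minimizer of $Q$, and $Q'(x)=0=Q'(\frac1{k+1})$. In the interior,
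$$Q'''(s)=G'''(s)-k^{-2}G'''\Big(\frac{1-s}k\Big)>0.$$
So $Q'$ is strictly convex, which forces $Q''(x)<0$. This contradicts minimality. □

Lemmas 5 and 6 together give the sharp inequality announced in the abstract: for every $u>0$ and every partition $h$,
$$u\,\mathrm{Per}(h)+|p(h)|^2\ \ge\ \min_{k\ge1}\big\{uM_k/\sqrt2+1/k\big\}.$$
We now transfer it to small positive noise.

**Lemma 7.** *We always have $\Gamma_\theta(a,b)\le\Xi(a\theta,b)$. With $\delta,\nu$ as in Lemma 4 and $0<\theta\le\nu$,*
$$\Gamma_\theta(a,b)\ge\min\big\{\nu a,\ (1-\delta)^2\,\Xi(a\theta,b)\big\}.$$

*Proof.* Simplex partitions give the upper bound, by Lemma 5. For the lower bound, it suffices to consider $f$ with $N_\theta(f)\le\nu$. Take $h$ from Lemma 4. Write the coordinatewise minimum of $p(f)$ and $p(h)$ as $s\,r$, where $r$ is a probability vector and $s\ge1-\delta$.

Then $|p(f)|^2\ge s^2|r|^2$. Since $H$ is concave and nonnegative, $H(p(h))\ge sH(r)$. Lemmas 4 and 5 give $N_\theta(f)\ge(1-\delta)s\,\theta H(r)/\sqrt\pi$. Now apply Lemma 6 to $r$. □

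### 4.4 The threshold

**Theorem 1.** *Let $\mu$ be a profile with $F_\mu>0$, and put $a=A_\mu/F_\mu$ and $b=B_\mu/F_\mu$. It is UG-hard to approximate Min-CC on instances with profile $\mu$ within any ratio below $\alpha(a,b)$.*

*Proof.* We have $\Gamma_\theta(A_\mu,B_\mu)=F_\mu\Gamma_\theta(a,b)$. So Lemma 2 gives every ratio below the quotient in Definition 3, for each rational $\cos\theta\in(0,1)$. By (G1), $\Gamma_\theta$ is a bounded concave function of $\cos\theta$. It is therefore continuous in the interior and at most its limit at each endpoint. Hence these values of $\theta$ give the full supremum. □

**Theorem 2.** *For all $a>0$ and $b\ge0$,*
$$\alpha(a,b)\le\alpha^{\rm FJ}(a,b)\le\big(1+\sqrt{8/a}\big)\beta(a,b).$$
*As $a\to\infty$, we have $\alpha\sim\beta$ if $\ln(1+b)=o(a)$, and $\alpha\sim a$ if $(\ln b)/a\to\infty$.*

*Proof.* The quotient in (1) is $(1+\Xi(\sqrt{2ax},b))/(1+x)$. The function $\Xi$ is nondecreasing in its first argument, and $\Xi(\lambda u,b)\le\lambda\Xi(u,b)$ for $\lambda\ge1$. Since $\sqrt x/(1+x)\le1/2$, the supremum in (1) may be restricted to $x\le1$.

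*Upper bound.* Given $\theta\in[0,\pi/2]$, put $x=a(1-\cos\theta)\le a$. From $\theta=2\arcsin\sqrt{x/(2a)}$ and $\arcsin s\le s+s^2$ we get
$$a\theta\le\sqrt{2ax}\,\big(1+\sqrt{x/(2a)}\big).$$
By Lemma 5, the quotient defining $\alpha^{\rm FJ}$ is at most $(1+\Xi(a\theta,b))/(1+x)$. For $x\le16$, this is at most $(1+\sqrt{8/a})\beta$. For $x>16$, it is at most
$$\frac{2\sqrt x}{1+x}\big(1+\Xi(\sqrt{2a},b)\big)\le\frac{1+\Xi(\sqrt{2a},b)}2\le\beta.$$

*Lower bound when $\ln(1+b)=o(a)$.* For $0<x\le1$, take $\theta=\sqrt{2x/a}$, so that $a(1-\cos\theta)\le x$. Choosing $k=\lfloor b\rfloor+1$ shows that
$$\Xi(a\theta,b)\le2\sqrt{a\ln(1+b)/\pi}+1=o(a).$$
Lemma 7 thus gives $\Gamma_\theta(a,b)\ge(1-o(1))\,\Xi(\sqrt{2ax},b)$, uniformly in $x$. Hence $\alpha\ge(1-o(1))\beta$.

*Very large $b$.* Take $\rho=\cos\theta=1-y$ with $y=(a\ln b)^{-1/2}$. Then $ay\to0$ and $y\ln(b/a)\to\infty$. Let $f$ be a soft partition whose mean $p$ satisfies $b|p|^2\le a$. By (G5) and Jensen's inequality,
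$$S_\rho(f)\le\sum_ip_i^{2/(1+\rho)}\le\sum_ip_i^{1+y/2}\le|p|^{y}\le(a/b)^{y/2}\to0 .$$
So $\Gamma_\theta(a,b)\ge(1-o(1))a$, and $\alpha\ge(1-o(1))a$. Conversely, $\alpha\le1+a$ always holds. □

**Corollary 1.** *The function $\alpha$ has the values in the table of Section 1, and $\alpha=\Theta(a)$ when $\ln b=\Theta(a)$.*

*Proof.* If $b=o(\sqrt a)$, choose $x\to0$ with $M_2\sqrt{2ax/\pi}\ge b$. The minimum in (1) is then $b$, and $\beta\le1+b$ always holds. The second row is a rescaling of (1), and the fourth is in Theorem 2.

For the third row, $M_k\sim\sqrt{2\ln k}$ implies
$$\Xi(u,b)\sim u\sqrt{(2/\pi)\ln(b/u)}\qquad\text{as }b/u\to\infty.\tag{6}$$
Indeed, $k=\lceil b/u\rceil$ gives the upper bound. For the lower bound, the term $b/k$ suffices when $k\le(b/u)/\ln(b/u)$, and the other term suffices for larger $k$. Taking $x=1$ in (1) now gives $\beta\ge(1-o(1))\sqrt{a\ln(b/\sqrt a)/\pi}$. Taking $k=\lceil b/\sqrt a\rceil$ for every $x$ gives $\beta\le\sqrt{a\ln k/\pi}+\sqrt a+1$.

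If $\ln b=\Theta(a)$, then Lemma 7 and (6) with $\theta=\sqrt{2/a}$ give $\alpha=\Omega(a)$. □

### 4.5 Algorithms

For unit vectors $(y_v)_{v\in V}$ and $e=uv$, write $\rho_e=\langle y_u,y_v\rangle$, and define
$$z=\sum_e\big(a_e(1-\rho_e)+b_e|\rho_e|\big).$$
Running times count arithmetic operations.

**Lemma 8.** *Given $\xi\in(0,1)$, in time $(n+m)\,\mathrm{poly}(\xi^{-1}\log n)$ one can compute unit vectors of dimension $\mathrm{poly}(\xi^{-1}\log n)$ that satisfy $z\le\mathrm{OPT}-F+\xi(A+B)$ with probability at least $1-\xi$.*

*Proof.* Put $W=A+B$, $d_v=\sum_{e\ni v}(a_e+b_e)$ and $D=\mathrm{diag}(d_v)$. Ignore vertices with $d_v=0$. For a Gram matrix $K$, let
$$\Lambda(K)=\sum_{uv\in E}\big(a_{uv}(1-K_{uv})+b_{uv}|K_{uv}|\big)+\sum_vd_v|K_{vv}-1|.$$
Normalizing the vectors changes $K_{uv}$ by at most $|K_{uu}-1|+|K_{vv}-1|$, so it gives $z\le\Lambda(K)$. The co-membership matrix $K^*$ of an optimal clustering has $\Lambda(K^*)=\mathrm{OPT}-F$ and $\langle D,K^*\rangle=2W$.

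Choosing signs for the absolute values writes $\Lambda$ as a maximum of affine functions, whose gradients $C$ satisfy $-2D\preceq C\preceq2D$. For $t=1,\dots,T=\lceil\xi^{-2}\ln n\rceil$, define
$$P_t=\frac{\exp(-\xi\sum_{s<t}H_s)}{\mathrm{tr}\exp(-\xi\sum_{s<t}H_s)},\qquad K_t=2W\,D^{-1/2}P_tD^{-1/2}.$$
Compute vectors whose Gram matrix $\tilde K_t$ differs from $K_t$ by at most $\xi((K_t)_{uu}+(K_t)_{vv})$ in each entry $uv$. Let $\Lambda_t$ be an affine function active at $\tilde K_t$, with gradient $C_t$, and set $H_t=\frac12D^{-1/2}C_tD^{-1/2}$.

Since $\|H_t\|\le1$, the matrix multiplicative-weights bound [2] gives $\sum_t\langle H_t,P_t-P\rangle\le\xi T+\xi^{-1}\ln n$ for every $P\succeq0$ of trace one. Take $P=D^{1/2}K^*D^{1/2}/(2W)$. The average of $\Lambda_t(K_t)$ is then at most $\Lambda(K^*)+8\xi W$. Also
$$|\Lambda_t(\tilde K_t)-\Lambda_t(K_t)|\le3\xi\langle D,K_t\rangle=6\xi W.$$
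So the best iterate has $\Lambda(\tilde K_t)\le\mathrm{OPT}-F+14\xi W$.

The vectors are computed as in [2]. Up to scaling, they are the rows of $\exp(-\frac\xi2\sum_{s<t}H_s)$. A fresh Gaussian projection to $O(\xi^{-2}\log(nT/\xi))$ dimensions preserves their inner products and their total squared norm to the required accuracy, with probability at least $1-\xi/T$. The exponent has $O(n+m)$ nonzero entries and norm at most $\xi T$. A Taylor polynomial of degree $O(\xi T+\log(n/\xi))$ therefore suffices, which gives the stated time. Finally, rescale $\xi$. □

To *round by* $f:\mathbb R^d\to\Delta_q$, draw a matrix $Z$ with $d$ rows and independent standard Gaussian entries. Then draw the cluster of each vertex $v$ independently from $f(Zy_v)$. For a simplex partition, this is Frieze–Jerrum rounding.

**Lemma 9.** *Fix unit vectors and a positive $A'\ge A$. There are $\theta\in[0,\pi/2]$ and $z'\ge0$ with $z=A'(1-\cos\theta)+z'$ such that rounding by any $f$ has expected cost at most*
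$$F+A'N_\theta(f)+B|p(f)|^2+z'.$$

*Proof.* Define $\theta$ by $A'(1-\cos\theta)=\sum_ea_e(1-(\rho_e)_+)$. Then $z'=\sum_e(a_e(-\rho_e)_++b_e|\rho_e|)$. The endpoints of $e$ are together with probability $S_{\rho_e}(f)$. By (G1),
$$S_\rho\le|p(f)|^2+|\rho|,\qquad 1-S_\rho\le1-S_{\rho_+}+(-\rho)_+ .$$
Moreover, $1-S_\rho$ is nonnegative and concave on $[0,1]$. Apply Jensen's inequality with the additional weight $A'-A$ placed at $\rho=1$. This gives $\sum_ea_e(1-S_{(\rho_e)_+})\le A'N_\theta(f)$. □

> **Algorithm 1**
>
> **Input:** a Min-CC instance, an accuracy $\xi'$, a finite list $\mathcal L$ of soft partitions
>
> **Output:** a clustering of $V$
>
> 1. Compute unit vectors by Lemma 8, with accuracy $\xi'$.
> 2. Round them by each $f\in\mathcal L$.
> 3. Return the cheapest clustering obtained.

**Theorem 3.** *Fix $a>0$, $b\ge0$ and $\xi>0$. For suitable $\xi'$ and $\mathcal L$, Algorithm 1 runs in time $O((n+m)\,\mathrm{polylog}\,n)$ and has expected cost at most $(\alpha(a,b)+\xi)\,\mathrm{OPT}$ on every instance with $A\le aF$ and $B\le bF$. Simplex partitions alone give ratio $\alpha^{\rm FJ}(a,b)+\xi$.*

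*Proof.* Assume $F>0$, since otherwise all weights vanish. For each $\theta\in[0,\pi/2]$, some $f$ satisfies
$$1+aN_\theta(f)+b|p(f)|^2<(\alpha+\xi/2)\big(1+a(1-\cos\theta)\big).$$
By approximation in $L^2$, we may take $f$ to be a step function with finite rational description. The inequality is an open condition on $\theta$. By compactness, a finite list $\mathcal L$ covers all $\theta$.

Lemma 9 with $A'=aF$ bounds the expected cost by $(\alpha+\xi/2)(F+z)$. When Lemma 8 succeeds, $F+z\le(1+\xi'(a+b))\,\mathrm{OPT}$. When it fails, the cost is still at most $(1+a+b)\,\mathrm{OPT}$. A small enough $\xi'$ gives the claim. The argument for simplex partitions is the same, without the approximation step. □

Theorems 1 and 3 together show that $\alpha(a,b)$ is the exact threshold under the UGC. If $a=0$, singletons are optimal and $\alpha=1$.

## 5 Applications

### 5.1 Analysis of global weight bounds

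**Corollary 2.** *Let $\mathcal M$ be any set of profiles. If some constant $C$ satisfies $\min\{A_\mu,B_\mu\}\le CF_\mu$ for all $\mu\in\mathcal M$, then instances with a profile in $\mathcal M$ admit a constant-factor approximation. Otherwise every constant factor is UG-hard.*

*Proof.* In the first case, the better of one cluster and singletons has ratio $1+C$.

In the second case, suppose first that some $\mu$ has $F_\mu=0<\min\{A_\mu,B_\mu\}$. As $\theta\to0$, Lemma 7 gives $\Gamma_\theta(A_\mu,B_\mu)=\Omega(\theta)$, while $1-\cos\theta=O(\theta^2)$. So Lemma 2 gives unbounded gaps. If there is no such $\mu$, then $\min\{a,b\}\to\infty$ along a sequence of profiles. Since $\alpha$ is nondecreasing in $b$, Corollary 1 gives $\alpha(a,b)\ge\alpha(a,\min\{b,a^{1/3}\})\to\infty$. Now apply Theorem 1. □

Let $\Delta_{avg}$ be the average of $|w^+-w^-|$, taken over the same pairs as $avg^+$ and $avg^-$.

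**Corollary 3.** *Under the UGC, the approximation threshold for instances with $avg^++avg^-\ge(1+s)\Delta_{avg}$ is*
$$(1+o(1))\sqrt{\frac{\ln(1/s)}{\pi s}}\qquad\text{as }s\to0.$$

*Proof.* The condition says that $A+B\le2F/s$. For the algorithm, apply Theorem 3 with $a=b=2/s$. For hardness, apply Theorem 1 to the uniform profile on $(1,1),(a,0),(0,b)$, with rationals $a\sim2/s$ and $b\sim1/(s\ln(1/s))$ such that $a+b\le2/s$. In both cases $\ln(b/\sqrt a)\sim\frac12\ln(1/s)$, and Corollary 1 applies. □

### 5.2 Application to nearly consistent signed graphs

A *signed graph* is an instance with $F=0$. Its total weight is $W=A+B$.

**Corollary 4.** *Put $c(\varepsilon)=\sqrt{(2/\pi)\,\varepsilon\ln(1/\varepsilon)}$, and let $o(1)$ refer to $\varepsilon\to0$. Given a signed graph with $\mathrm{OPT}\le\varepsilon W$, one can find a clustering of expected cost at most $(1+o(1))c(\varepsilon)W$ in time $(n+m)\,\mathrm{poly}(\varepsilon^{-1}\log n)$. It is UG-hard to distinguish $\mathrm{OPT}\le\varepsilon W$ from $\mathrm{OPT}\ge(1-o(1))c(\varepsilon)W$, even with unit weights.*

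*Proof.* Use Lemma 8 with $\xi=\varepsilon^2$. Then use Lemma 9 with $A'=W$ and the simplex partition with $k=\lceil\varepsilon^{-1/2}\rceil$. When Lemma 8 succeeds, $\theta\le(1+o(1))\sqrt{2\varepsilon}$. By Lemma 5, the expected cost divided by $W$ is at most
$$(1+o(1))\sqrt{2\varepsilon}\,\sqrt{(2/\pi)\ln k}+1/k+O(\varepsilon)=(1+o(1))c(\varepsilon).$$

For hardness, put $\eta=1/\lceil\ln(1/\varepsilon)\rceil$. Give the pair $(0,1)$ probability $\eta$, and the pair $(1,0)$ probability $1-\eta$. Choose a rational $\cos\theta$ with $(1-\eta)\varepsilon\le1-\cos\theta\le\varepsilon$, and apply Lemma 2 with $\delta=\eta\varepsilon$. In its first case, $\mathrm{OPT}\le\varepsilon m$. For its second case, Lemma 7 and (6) give $\Gamma_\theta(1-\eta,\eta)\sim c(\varepsilon)$, and $\delta=o(c(\varepsilon))$. □

## 6 Conclusions

On graphs of unrestricted density, three averages determine what the distribution of the weights implies about the approximability of Min-CC. Under the UGC, the resulting threshold is attained in near-linear time. When $a$ is large and $b$ is subexponential in $a$, Frieze–Jerrum rounding with the best number of clusters is asymptotically optimal.

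We have no closed form for $\alpha(a,b)$ at fixed parameters, and no leading constant when $\ln b=\Theta(a)$. Both require solving the Gaussian problem of Definition 3 where the noise sensitivity is not small. Our hardness results also leave room for bounds that force the graph to be dense, as the condition of [21] does when $F$ is small.
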